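\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[all,cmtip]{xy}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{A/I Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}

\title{The maximal number of gene regulations identifiable from one phenotype}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of a gene regulatory network can be recovered when any set of genes can be intervened on, but only one phenotype is measured. Wang and Wang characterized the edges that the resulting path blocking relations identify, and conjectured that a network with $n$ genes has at most $n^2/4+n/2$ such edges. We disprove this conjecture and find the exact maximum for every $n$. It equals $n^2-5n+8$ for $n\ge7$, and we describe all extremal networks for $n\ge8$. For acyclic networks we determine the maximum by an exact recursion, whose solution is
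\[
\frac{n(n-5)}2-\frac12\Big(\log_2\frac{n}{\log_2n}\Big)^2+O(\log n).
\]
Finally, $n^2-\Theta(n)$ adaptively chosen blocking tests are necessary and sufficient to find the identifiable edges, while a design fixed in advance needs all $n2^{n-1}$ tests.
\end{abstract}

\noindent\textbf{Keywords.}

\noindent Gene regulatory network; Path blocking; Extremal directed graph; Experimental design.

\medskip
\noindent\textbf{Frequently used abbreviations:}

\noindent GRN: gene regulatory network.

\noindent DAG: directed acyclic graph.

\section{Introduction}

Geneticists often order the genes of a pathway without measuring their expression. Suppose that disrupting one gene changes a phenotype, and that this effect disappears once a second gene has been disrupted. A natural explanation is that the first gene acts through the second. This reasoning underlies epistasis analysis \cite{AW}.

Wang and Wang \cite{WW} made it into an inference method for a whole gene regulatory network (GRN). Under their path blocking assumption, experiments reveal whether a given set of genes meets every path from a given gene to the phenotype. Their Proposition 1 decides which edges these relations identify. It is the basis of the path blocking results in all four of their scenarios with interventional phenotype data (Scenarios 10, 12, 14 and 16). They conjectured that at most $n^2/4+n/2$ edges can ever be identified, about one quarter of the $n^2$ possible edges.

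The method is more powerful than this. Fig.~\ref{five} shows a GRN with five genes and ten edges, all of which can be identified. For large $n$, all but $5n-8$ of the possible edges can be present and identified at once. In this paper we find the exact limit of the method, with and without feedback cycles, and determine how many tests it needs up to a linear term.

\begin{figure}[ht]
\centering
$\xymatrix{
u\ar[rr]\ar[dr]\ar@/^/[dd] && a\ar[dr] &\\
& w\ar[ur]\ar[dr] && V_0\\
v\ar[rr]\ar[ur]\ar@/^/[uu] && b\ar[ur] &
}$
\caption{A GRN with phenotype $V_0$ in which every edge is identified.}
\label{five}
\end{figure}

Section~\ref{setup} fixes the model, and Section~\ref{main} summarizes the results. Section~\ref{existing} reviews earlier work and the known reduction that we use. Section~\ref{novel} states and proves the new results. Section~\ref{disc} discusses their scope.

\section{Mathematical background and setup}
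\label{setup}

A \textbf{GRN} is a directed graph whose vertices are $n$ genes and a phenotype $V_0$. It has no loops, no repeated edges and no edge leaving $V_0$. Cycles are allowed, including cycles of length two. A GRN without directed cycles is a \textbf{DAG}. For an edge $u\to v$, we call $u$ a \textbf{parent} of $v$, and $v$ a \textbf{child} of $u$. A gene is \textbf{direct} if it is a parent of $V_0$, and \textbf{indirect} otherwise. We write $k$ for the number of direct genes, $\W$ for the set of indirect genes, and $e$ for the number of edges.

Paths are directed and do not repeat vertices. A set $S$ of genes other than $u$ \textbf{blocks} the gene $u$ if it meets every path from $u$ to $V_0$. A \textbf{test} reveals whether a chosen $S$ blocks a chosen $u$. There are $n2^{n-1}$ possible tests, and their outcomes are the \textbf{path blocking relations}. We say that $u$ \textbf{reaches $V_0$ through} $U$ if some path from $u$ to $V_0$ has all its interior vertices in $U$. This is decided by one test, in which $S$ consists of the genes outside $U\cup\{u\}$.

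Two GRNs on the same vertices are \textbf{equivalent} if they have the same path blocking relations. As in \cite{WW}, an edge of $\G$ is \textbf{identified} if it belongs to every GRN equivalent to $\G$. Let $M(n)$ be the maximal number of identified edges in a GRN with $n$ genes, and let $D(n)$ be the maximum over DAGs. In particular, $M(0)=D(0)=0$.

\section{Identifying GRN edges with phenotype data}
\label{main}

We have three main results. Table~\ref{tab} compares the first two with the conjectured maximum.

(1) For general GRNs, $M(n)=n^2-5n+8$ when $n\ge7$. Proposition~\ref{general} also gives the six remaining values and, for $n\ge8$, all extremal networks.

(2) For DAGs, Proposition~\ref{dag} gives $D(n)$ for every $n$ through a recursion. The formula $D(n)=n(n-5)/2+13$ holds exactly when $10\le n\le189$. For large $n$ there is a correction of order $(\log n)^2$, which is computed in Proposition~\ref{asym}.

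(3) The identified edges, and with them all path blocking relations, can be found with at most $n^2-n+1$ adaptive tests. For large $n$, more than $n^2-3.42n$ tests are needed in the worst case. Without adaptivity, no test can be omitted (Proposition~\ref{tests}).

\begin{table}[ht]
\centering
\begin{tabular}{|l|cccccccccc|c|}
\hline
$n$&1&2&3&4&5&6&7&8&9&10&Growth\\ \hline
Two-layer network&1&2&4&6&9&12&16&20&25&30&$n^2/4$\\
$D(n)$&1&2&4&6&9&13&18&24&30&38&$n^2/2$\\
$M(n)$&1&2&4&6&10&15&22&32&44&58&$n^2$\\ \hline
\end{tabular}
\caption{Numbers of identified edges. The first row is the network conjectured to be optimal in \cite{WW}, with the layer sizes rounded in the better way for odd $n$.}
\label{tab}
\end{table}

\section{Existing related mathematical results}
\label{existing}

\subsection{Bounds on the number of identified edges}

Proposition 1 of \cite{WW} starts from the lists of minimal blocking sets and classifies each possible edge as present, absent or undetermined. The same paper proves that at least $n$ edges are identified when every gene has a path to $V_0$. Its conjectured maximum comes from a network with two layers of $n/2$ genes, where the first layer is direct and receives all possible edges from the second. The classification and the lower bound are restated in the survey \cite[Theorems 7 and 8]{W}. We know of no earlier resolution of the conjecture.

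A close relative of this problem is fault-tolerant reachability. Baswana, Choudhary and Roditty \cite{BCR} proved that an $n$-vertex directed graph has a subgraph with at most $2^sn$ edges that preserves reachability from a given source under any $s$ failures. They also gave a lower bound $\Omega(2^sn)$ for $2^s\le n$. These bounds match up to a constant factor, so they do not decide the conjecture. After reversing the edges, Lemma~\ref{witness} below shows that $M(n)$ and $D(n)$ are the exact worst-case sizes of such a subgraph on $n+1$ vertices when any number of vertices may fail.

\subsection{Use chordless paths to describe identified edges}

Path blocking relations carry the same information as the node-search antimatroid of the reversed graph. Discarding the edges that lie on no chordless path is a known reduction in that setting; see Nakamura \cite{N}. We claim no novelty for this subsection, and include proofs for completeness.

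A path is \textbf{chordless} if no edge goes from one of its vertices to a later vertex other than the next one. Let $\G^*$ consist of all vertices of $\G$ and those edges that lie on a chordless path ending at $V_0$. A \textbf{witness} for an edge $u\to v$ is a path $u\to v\to\cdots\to V_0$ on which $v$ is the only child of $u$. An edge $u\to V_0$ is its own witness.

\begin{lemma}
\label{witness}
The GRN $\G^*$ is equivalent to $\G$. For an edge of $\G$, the following are equivalent: it is identified; it belongs to $\G^*$; it has a witness.
\end{lemma}

\begin{proof}
A shortest path from $u$ to $V_0$ that avoids $S$ is chordless. Hence $\G^*$ is equivalent to $\G$, and so it contains every identified edge. If $u\to v$ lies on a chordless path to $V_0$, the part of that path starting at $u$ is a witness.

Suppose that $u\to v$ has a witness. If $v=V_0$, then $u$ reaches $V_0$ through $\emptyset$, which forces the edge in every equivalent GRN. Otherwise let $U$ be the set of genes after $v$ on the witness. Then $u$ reaches $V_0$ through $U\cup\{v\}$ but not through $U$, and each gene of $U$ reaches $V_0$ through $U$. In every GRN with these relations, $u$ has a child in $U\cup\{v,V_0\}$ and none in $U\cup\{V_0\}$. Thus $u\to v$ is identified.
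\end{proof}

Call a GRN \textbf{reduced} if all its edges have witnesses. By Lemma~\ref{witness}, $\G^*$ is the unique reduced GRN equivalent to $\G$. Therefore $M(n)$ and $D(n)$ are the maximal numbers of edges in a reduced GRN and in a reduced DAG.

In a reduced GRN, a gene with no path to $V_0$ is isolated, and joining it to $V_0$ gives a larger reduced GRN. So the maxima do not change if every gene must have a path to $V_0$, as is assumed for the conjecture in \cite{WW}.

\begin{lemma}
\label{basic}
In a reduced GRN, the following hold.

(1) The only child of a direct gene is $V_0$.

(2) Let $u\to v$ be an edge with $v\in\W$. On a witness, $v$ is followed by at least one gene. None of these genes is a child of $u$, the last one is direct, and the others are indirect. In particular, a parent of all direct genes has no indirect child.

(3) If $k=1$, deleting $V_0$ and regarding the direct gene as the phenotype gives a reduced GRN with $n-1$ genes.
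\end{lemma}

\begin{proof}
Every witness contains $V_0$, which gives (1). The last gene of a path to $V_0$ is direct, and by (1) no earlier gene of the path is direct. This gives (2). For (3), remove the last edge from each witness.
\end{proof}

\section{Novel related mathematical results}
\label{novel}

\subsection{Maximal number of identified edges in a general GRN}

For $u\in\W$, let $F(u)$ be the set of genes other than $u$ that are not children of $u$. Thus $u$ has $n-1-|F(u)|$ children.

For $n\ge4$, define a network $\G_\sigma$ as follows. It has two direct genes $a,b$, whose only child is $V_0$. The indirect genes form two disjoint sets $A,B$, each of size $\lfloor n/2\rfloor-1$, together with one further gene $z$ if $n$ is odd. Choose a permutation $\sigma$ of $A\cup B$ with $\sigma(A)=B$, and set
\[
F(u)=\{b,\sigma(u)\}\ \ (u\in A),\qquad
F(u)=\{a,\sigma(u)\}\ \ (u\in B),\qquad F(z)=\{a,b\}.
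\]
This network has $2+(n-2)(n-3)=n^2-5n+8$ edges.

\begin{proposition}
\label{general}
For $n=1,\ldots,6$, the values of $M(n)$ are $1,2,4,6,10,15$. For $n\ge7$,
\[
M(n)=n^2-5n+8.
\]
For $n\ge8$, the reduced GRNs with $M(n)$ edges are exactly the networks $\G_\sigma$.
\end{proposition}

\begin{proof}
\emph{Constructions.} Consider $u\in A$ in $\G_\sigma$. The edge $u\to a$ has the witness $u\to a\to V_0$. For a child $v\in B$, use $u\to v\to b\to V_0$. For a child $v\in A$ or $v=z$, use
\[
u\to v\to\sigma(u)\to b\to V_0.
\]
When $v\in A$, the edge $v\to\sigma(u)$ exists because $\sigma$ is injective. Genes in $B$ are symmetric. An edge $z\to v$ has the witness $z\to v\to a\to V_0$ or $z\to v\to b\to V_0$. Hence $\G_\sigma$ is reduced.

For $n=1$, take one edge. For $n=2,3,4$, take $n-1$ direct genes and one common parent, which gives $2n-2$ edges. For $n=5$, take Fig.~\ref{five}. There the edges from $u$ to $v,w$ have witnesses through $b$, and the edges from $v$ to $u,w$ have witnesses through $a$. For $n=6$, take direct genes $a_1,a_2,a_3$ and indirect genes $u_1,u_2,u_3$ with $F(u_r)=\{a_r\}$. This gives $15$ edges, and $u_r\to u_s\to a_r\to V_0$ is a witness. In all these examples, an edge into a direct gene extends to a witness in one step.

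\emph{Upper bound.} We use induction on $n$. Consider a reduced GRN. If $k=0$, then $e=0$. If $k=1$, then $e\le M(n-1)+1$ by Lemma~\ref{basic}(3). If $k\ge n-1$, then $e\le\max(n,2n-2)$. None of these bounds exceeds the claimed value, and all are strictly smaller when $n\ge8$. So assume $2\le k\le n-2$.

Each $F(u)$ is nonempty. Indeed, if $u$ has an indirect child, then $F(u)$ contains a direct gene by Lemma~\ref{basic}(2). Otherwise $F(u)$ contains $\W\setminus\{u\}$.

At most $k$ genes have $|F(u)|=1$. This is clear if $|\W|=2$. If $|\W|\ge3$, such a gene $u$ has an indirect child, so $F(u)=\{a\}$ with $a$ direct. Every other indirect gene is then a child of $u$, and hence a parent of $a$ by Lemma~\ref{basic}(2). Thus $a$ determines $u$. It follows that
\[
e\le k+(n-k)(n-3)+k=n^2-3n-k(n-5).
\]
This gives $e\le6$ for $n=4$ and $e\le10$ for $n=5$. For $n\ge6$ and $k\ge3$, it gives $e\le n^2-6n+15$.

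Now let $n\ge6$ and $k=2$, with direct genes $a,b$. Suppose first that some $F(u)$ has one element, say $F(u)=\{a\}$. As above, every gene of $\W\setminus\{u\}$ is a parent of $a$. We claim that one of these genes has at most two children.

If one of them is also a parent of $b$, the claim follows from Lemma~\ref{basic}(2). Otherwise $u$ is the only parent of $b$, and every path from an indirect gene to $V_0$ contains $a$ or $u$. If $u$ has a parent $w$, then no edge from $w$ to an indirect gene other than $u$ has a witness, so the children of $w$ are $a$ and $u$. If $u$ has no parent, then every path from $\W\setminus\{u\}$ to $V_0$ contains $a$, so each gene of $\W\setminus\{u\}$ has $a$ as its only child. This proves the claim.

Count the two direct genes, the gene just found, and the other $n-3$ indirect genes. At most two of the latter have $n-2$ children, and the rest have at most $n-3$. Hence
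\[
e\le2+2+(n-3)^2+2=n^2-6n+15.
\]
If instead $|F(u)|\ge2$ for all $u\in\W$, then $e\le2+(n-2)(n-3)=n^2-5n+8$. The first bound is $15$ at $n=6$, and the second bound minus the first is $n-7$. This proves the formula for $M(n)$.

\emph{Equality.} Let $n\ge8$ and $e=M(n)$. The above cases force $k=2$ and $|F(u)|=2$ for all $u\in\W$. The sets $F(u)$ are distinct. For if $F(u)=F(v)$ with $u\ne v$, then $u\to v$ is an edge, and Lemma~\ref{basic}(2) gives a child of $v$ in $F(u)=F(v)$, which is impossible.

Let $A$ and $B$ be the sets of parents of $a$ and $b$. Each indirect gene has $n-3\ge5$ children, so it has an indirect child. Thus $A\cap B=\emptyset$. At most one indirect gene lies outside $A\cup B$, since such a gene has $F=\{a,b\}$. Write $F(u)=\{b,\sigma(u)\}$ on $A$ and $F(u)=\{a,\sigma(u)\}$ on $B$. Then $\sigma$ takes values in $\W$ and is injective on each of $A$ and $B$.

Since $|A|+|B|\ge n-3\ge5$, we may assume $|A|\ge3$. Every $u\in A$ then has a child $v\in A$. As $v$ is not a parent of $b$, the only possible witness is $u\to v\to\sigma(u)\to b\to V_0$. So $\sigma(A)\subseteq B$ and $|B|\ge3$. By symmetry $\sigma(B)\subseteq A$. Therefore $|A|=|B|$, and the network is $\G_\sigma$.
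\end{proof}

\subsection{Maximal number of identified edges in a DAG}

Define $c(n)$ by
\[
D(n)=\frac{n(n-5)}2-c(n),
\]
so that $c(0)=0$. Call a tuple $(k,h,x,\ell)$ of nonnegative integers \textbf{admissible} for $n$ if
\begin{equation}
\label{adm}
k\ge1,\qquad k+h+x+\ell=n,\qquad n+3\le2^{k-2}(2h+x+8).
\end{equation}
Its \textbf{cost} is
\[
\Phi(k,h,x,\ell)=\binom k2-3k+h+c(h)+x-\min(k-1,\ell).
\]
Since $h<n$, the next result determines $D(n)$ for every $n$.

\begin{proposition}
\label{dag}
For every $n\ge1$,
\begin{equation}
\label{rec}
c(n)=\min\{\Phi(k,h,x,\ell):(k,h,x,\ell)\text{ is admissible for }n,\ x\le1\}.
\end{equation}
Moreover, $c(n+1)\le c(n)+1$ for every $n\ge0$.
\end{proposition}

\begin{proof}
List the genes of a reduced DAG so that the direct genes come first and each edge between genes points to an earlier gene. For $u\in\W$, let $E(u)$ be the set of earlier genes that are not children of $u$. Then $e=k+\binom n2-\binom k2-\sum_{u\in\W}|E(u)|$, and so
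\begin{equation}
\label{deficit}
\gamma:=\frac{n(n-5)}2-e=\binom k2-3k+\sum_{u\in\W}\big(|E(u)|-2\big).
\end{equation}
The number $c(n)$ is the minimum of $\gamma$ over reduced DAGs with $n$ genes.

If $v$ is an indirect child of $u$, the genes after $v$ on a witness all lie in $E(u)$. In particular,
\begin{equation}
\label{hit}
\text{every indirect child of $u$ has a child in $E(u)$.}
\end{equation}
It follows that the sets $E(u)$ are distinct. Indeed, if $E(u)=E(v)$ and $v$ is earlier than $u$, then $v$ is a child of $u$ that violates \eqref{hit}.

\medskip
\emph{Step 1: some admissible tuple, possibly with $x>1$, has cost at most $c(n)$.}

Take a reduced DAG with $\gamma=c(n)$. It has an edge, so $k\ge1$. If $k=1$, Lemma~\ref{basic}(3) gives $e\le D(n-1)+1$. This says that $\gamma\ge n-4+c(n-1)=\Phi(1,n-1,0,0)$, and this tuple is admissible.

Let $k\ge2$. A parent of all direct genes has no other child, so we may list all such parents immediately after the direct genes. For each direct gene, take the longest initial segment of $\W$ that consists of its parents. Number the direct genes $a_1,\ldots,a_k$ so that these segments satisfy $P_1\subseteq\cdots\subseteq P_k$, and put $P_{k+1}=\W$. If $P_r\ne\W$, let $t_r$ be the first gene of $\W\setminus P_r$. Thus $t_r$ is not a parent of $a_r$.

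Say that $u\in\W$ has \textbf{type} $r$ if $|E(u)|\le2$ and $r$ is the largest index with $a_r\in E(u)$. A gene of type $r$ lies outside $P_r$. By our choice of the order, every $u\in\W\setminus P_1$ with $|E(u)|\le2$ has a type. For a gene of type $r$, the set $E(u)$ is one of
\begin{equation}
\label{types}
\{a_r\},\qquad \{a_r,a_s\}\ \ (s<r),\qquad \{a_r,v\}\ \ (v\in P_r\cup\{t_r\}).
\end{equation}
Indeed, if $E(u)=\{a_r,v\}$ with $v$ later than $t_r$, then $t_r$ is a child of $u$ with no child in $E(u)$, contrary to \eqref{hit}. Hence at most $|P_r|+r+1$ genes have type $r$.

Divide $\W$ into three parts. The first part $H$ consists of $P_2$ and all genes of type $1$; let $h=|H|$. The second consists of the genes of type at least $2$; let $\ell$ be their number. Let $x$ be the number of remaining genes. Each of these has $|E(u)|\ge3$.

We claim that $H\cup\{a_1\}$ induces a reduced DAG with phenotype $a_1$. Only edges $u\to v$ within $H$ need checking. Every gene of $H$ is a parent of $a_2,\ldots,a_k$, so a witness for $u\to v$ ends with $a_1\to V_0$. The genes strictly between $v$ and $a_1$ are indirect and lie in $E(u)$. If $u\in P_2$, they lie in $P_2$. If $u$ has type $1$, there is at most one of them; it is a parent of $a_1$, and so it lies in $P_1$ by \eqref{types}. In both cases, deleting $V_0$ gives a witness inside $H\cup\{a_1\}$, which proves the claim.

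Thus $H\cup\{a_1\}$ has at least $\binom{h+1}2-D(h)=3h+c(h)$ nonadjacent pairs. Counting each pair at its later gene gives $\sum_{u\in H}(|E(u)|-2)\ge h+c(h)$. In the second part, at most $\min(k-1,\ell)$ genes have $|E(u)|=1$, and the others have $|E(u)|=2$. Now \eqref{deficit} gives $\gamma\ge\Phi(k,h,x,\ell)$.

To check admissibility, put $q_r=|P_r|+r+2$. Then $q_2\le h+4$ and $q_{k+1}=n+3$, and at most $q_r-1$ genes have type $r$. For $2\le s\le k$, the set $P_{s+1}$ contains no gene of type greater than $s$. Hence $|P_{s+1}|\le h+x+\sum_{r=2}^s(q_r-1)$, that is,
\[
q_{s+1}\le h+x+4+\sum_{r=2}^sq_r.
\]
The right side is at most $2h+x+8$ for $s=2$. By the inequality itself, it at most doubles when $s$ increases by one. Taking $s=k$ proves \eqref{adm}.

\medskip
\emph{Step 2: if an admissible tuple has $x=0$, or has $x=1$ and $\ell\ge k+1$, then some reduced DAG with $n$ genes has $\gamma=\Phi(k,h,x,\ell)$.}

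Start with direct genes $a_1,\ldots,a_k$. Add a set $H$ of $h$ genes that form a reduced DAG with $D(h)$ edges and phenotype $a_1$. Give every gene of $H$ edges to $a_2,\ldots,a_k$. If $k=1$, then \eqref{adm} forces $x=\ell=0$, and we add nothing more.

If $k\ge2$, append blocks $B_2,\ldots,B_k$ of indirect genes. For $2\le r\le k+1$, write
\[
Q_r=\{a_1,\ldots,a_{r-1}\}\cup H\cup B_2\cup\cdots\cup B_{r-1}.
\]
The block $B_r$ is an initial segment, of length $\ell_r\le|Q_r|+2$, of a list of new genes $t_r,t_r',(u_{r,v})_{v\in Q_r}$. Each new gene has edges to all earlier genes except those in
\[
E(t_r)=\{a_r\},\qquad E(t_r')=\{a_r,t_r\},\qquad E(u_{r,v})=\{a_r,v\}.
\]
If $x=1$, insert in $B_2$, right after $t_2'$, one more gene $t_2''$ with $E(t_2'')=\{a_2,t_2,t_2'\}$. This gene is not counted in $\ell_2$.

We choose the lengths so that $\sum_r\ell_r=\ell$ and exactly $\min(k-1,\ell)$ blocks are nonempty. If $x=0$, start with $\min(k-1,\ell)$ lengths equal to $1$ and the others equal to $0$. If $x=1$, start with $\ell_2=3$ and the others equal to $1$; this is allowed because $a_1\in Q_2$ and $\ell\ge k+1$. Then repeatedly add one to a length that is below its bound. This can only enlarge the other bounds. If all bounds are attained, then
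\[
|Q_3|+3=2h+x+8,\qquad |Q_{r+1}|+3=2(|Q_r|+3)\quad(3\le r\le k),
\]
and the number of genes is $|Q_{k+1}|=2^{k-2}(2h+x+8)-3\ge n$. So the process reaches exactly $n$ genes, and we stop there.

This DAG is reduced. Edges into direct genes extend to witnesses in one step. Witnesses inside $H\cup\{a_1\}$ extend by $a_1\to V_0$. It remains to consider an edge $y\to w$ with $y\in B_r$ and $w$ indirect. If $w\in Q_r$, then $w$ is a parent of $a_r$, and $y\to w\to a_r\to V_0$ is a witness. If $w\in B_r$, then $y=u_{r,v}$ for some $v\in Q_r$, and $w$ is a parent of $v$. A witness is $y\to w\to v\to V_0$ if $v$ is direct, and $y\to w\to v\to a_r\to V_0$ otherwise.

In the sum in \eqref{deficit}, the set $H$ contributes $h+c(h)$, each $t_r$ contributes $-1$, the gene $t_2''$ contributes $1$, and all other genes contribute $0$. Hence $\gamma=\Phi(k,h,x,\ell)$.

\medskip
\emph{Step 3: conclusion.}

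For $k\ge2$ we have $2^{k-1}(h+4)\ge h+2k+4$. So a tuple with $k\ge2$, $x=0$ and $\ell\le k+1$ is always admissible for $k+h+\ell$.

Consider a minimizer in \eqref{rec}. If it has $x=1$, then $k\ge2$ by \eqref{adm}. Also $\ell\ge k+1$, since otherwise $(k,h,0,\ell+1)$ would be admissible with a smaller cost. Thus Step 2 applies to every minimizer, and $c(n)$ is at most the right side of \eqref{rec}.

Next suppose that \eqref{rec} holds for some $m\ge1$, and take a minimizer for $m$. We show that $c(m+1)\le c(m)+1$. If $\ell\ge1$, the last gene $u$ of the DAG in Step 2 has $|E(u)|\le2$. Append a new gene with the same children as $u$. The DAG stays reduced, and $\gamma$ increases by $|E(u)|-1\le1$. If $\ell=0$, then $x=0$. In this case apply Step 2 to $(k,h,0,1)$ if $k\ge2$, or to $(2,h,0,0)$ if $k=1$. The chosen tuple is admissible for $m+1$ and has cost less than $c(m)$. The inequality also holds for $m=0$, since $c(1)=-3$.

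We finish by induction on $n$. If \eqref{rec} holds for all smaller positive integers, then $c(h+1)\le c(h)+1$ for all $h<n$. Take the tuple from Step 1. While $x\ge2$, replace it by $(k,h+1,x-2,\ell+1)$. This preserves \eqref{adm}, and the new cost minus the old cost is at most $c(h+1)-c(h)-1\le0$. We arrive at an admissible tuple with $x\le1$ and cost at most $c(n)$. This proves \eqref{rec} for $n$.
\end{proof}

\begin{proposition}
\label{asym}
We have $D(n)\le n(n-5)/2+13$, with equality exactly when $10\le n\le189$. As $n\to\infty$,
\[
D(n)=\frac{n(n-5)}2-\frac12\Big(\log_2\frac n{\log_2n}\Big)^2+O(\log n).
\]
\end{proposition}

\begin{proof}
For $n=0,\ldots,9$, recursion \eqref{rec} gives
\[
c(n)=0,\,-3,\,-5,\,-7,\,-8,\,-9,\,-10,\,-11,\,-12,\,-12.
\]
Assume inductively that $c(h)\ge-13$ for $h<n$. Together with this list, it shows that $h+c(h)\ge-4$, with equality exactly for $3\le h\le8$. Also
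\[
\binom k2-3k-\min(k-1,\ell)\ge\frac{k(k-9)}2+1\ge-9,
\]
and the left side equals $-9$ exactly when $k\in\{4,5\}$ and $\ell\ge k-1$. Hence $c(n)\ge-13$. Equality holds exactly when some admissible tuple has $k\in\{4,5\}$, $3\le h\le8$, $x=0$ and $\ell\ge k-1$. By \eqref{adm}, this requires $10\le n\le189$. Conversely, $(k,h)=(4,3)$ covers $10\le n\le53$, and $(k,h)=(5,8)$ covers $17\le n\le189$.

Now put $L=\log_2n$ and $K=\log_2(n/L)$, with $n$ large enough that $5\le K\le L$. An admissible tuple has $h+x\ge n2^{-k}-4$. Since $c(h)\ge-13$,
\[
\Phi(k,h,x,\ell)\ge\frac{k(k-9)}2+n2^{-k}-16.
\]
If $k\ge K$, the right side is at least $K(K-9)/2-16$. If $k=K-d$ with $d>0$, the same bound follows from
\[
\frac{k(k-9)}2\ge\frac{K(K-9)}2-Kd,\qquad n2^{-k}=L2^d\ge Kd.
\]
Thus $c(n)\ge K^2/2-O(L)$.

For the reverse inequality, take $k=\lceil K\rceil+1$, $h=\lceil L\rceil$, $x=0$ and $\ell=n-k-h$. For large $n$ this tuple is admissible, because $2^{k-1}(h+4)\ge(n/L)(L+4)\ge n+3$. The last assertion of Proposition~\ref{dag} gives $c(h)\le h$. Therefore $c(n)\le\binom k2+2h=K^2/2+O(L)$.
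\end{proof}

\subsection{Use adaptive tests to infer GRN structure}

The procedure in \cite{WW} takes all minimal blocking sets as its input. We now ask how many tests are needed to find $\G^*$. By Lemma~\ref{witness}, $\G^*$ determines every path blocking relation, and hence also which edges are absent or undetermined. A procedure is \textbf{adaptive} if each test may depend on the earlier outcomes.

\begin{proposition}
\label{tests}
(1) A deterministic adaptive procedure finds $\G^*$ in polynomial time with at most $n^2-n+1$ tests.

(2) For all sufficiently large $n$, every deterministic adaptive procedure that finds $\G^*$ needs more than $n^2-(5-\log_23)n$ tests for some GRN.

(3) A set of tests fixed in advance that determines $\G^*$ for every DAG must contain all $n2^{n-1}$ tests.
\end{proposition}

\begin{proof}
(1) First test whether each gene reaches $V_0$ through $\emptyset$, and record the resulting edges into $V_0$. For each indirect gene $u$, set $R_u=\emptyset$. Call an ordered pair $(u,v)$ of distinct genes \emph{ready} if $u$ is indirect and $v$ has a recorded edge into $R_u\cup\{V_0\}$. While some ready pair has not been treated, test whether $u$ reaches $V_0$ through $R_u\cup\{v\}$. If it does, record $u\to v$. Otherwise add $v$ to $R_u$.

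Three properties are preserved: every recorded edge is identified; $R_u$ contains neither $u$ nor a child of $u$; and every gene of $R_u$ reaches $V_0$ through $R_u$. Indeed, when $(u,v)$ is treated, $v$ reaches $V_0$ through $R_u$, while $u$ has no child in $R_u\cup\{V_0\}$. So the answer is positive exactly when $u\to v$ is an edge, and in that case the edge has a witness.

We show by induction on length that all edges of a chordless path $u\to v_1\to\cdots\to v_s\to V_0$ are recorded when the procedure stops. The case $s=0$ is covered by the first tests. For $s\ge1$, the gene $u$ is indirect, and all edges after the first are recorded by induction. Thus $(u,v_s)$ is ready. If $(u,v_j)$ is ready and $j>1$, it has been treated with a negative answer, because the path is chordless. Then $v_j\in R_u$, and $(u,v_{j-1})$ is ready. Hence $(u,v_1)$ has been treated, and $u\to v_1$ is recorded.

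So the output is $\G^*$. If there is no direct gene, we use $n$ tests. Otherwise we use at most $n+(n-1)^2$.

(2) Fix two direct genes $a,b$ whose only child is $V_0$. Each other gene receives an edge to $a$ only, to $b$ only, or to neither, with probability $1/3$ each. Each possible edge among these $n-2$ genes is present with probability $1/2$. All choices are independent, so there are $3^{n-2}2^{(n-2)(n-3)}$ equally likely GRNs.

Edges into $a$, $b$ or $V_0$ have witnesses. Fix distinct indirect genes $u,v$, and condition on the edges from $u$ to $\{a,b\}$. By symmetry, assume that $b$ is not a child of $u$. For each of the other $n-4$ indirect genes $w$, consider the event that $v\to w$ and $w\to b$ are present and $u\to w$ is absent. These events are independent, each has probability $1/12$, and each provides a witness for $u\to v$ if that edge is present.

Thus the GRN fails to be reduced with probability at most $n^2(11/12)^{n-4}$, which is below $1/2$ for large $n$. Distinct reduced GRNs must give distinct sequences of answers, and each test has two outcomes. So the worst-case number of tests is at least
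\[
(n-2)(n-3)+(n-2)\log_23-1>n^2-(5-\log_23)n.
\]

(3) Fix a test $(u,S)$, and let $v_1,\ldots,v_s$ be the genes outside $S\cup\{u\}$. Let $\G$ consist of the path $v_1\to\cdots\to v_s\to V_0$ and the paths $u\to w\to V_0$ for $w\in S$. Obtain $\G'$ by adding $u\to v_1$, or $u\to V_0$ if $s=0$. Both are DAGs. Since $u$ has no parent, tests at other genes cannot separate them. A set $S'$ blocks $u$ in $\G$ exactly when $S'\supseteq S$, and in $\G'$ exactly when $S'\supsetneq S$. So $\G$ and $\G'$ are not equivalent, and only the test $(u,S)$ separates them.
\end{proof}

\begin{remark}
Each identified edge $u\to v$ between genes starts a chordless path to $V_0$. After intervening on all genes off this path, it is the only unblocked path from $u$ to $V_0$, and its tail is the only one from $v$. This is the situation in which \cite{WW} distinguishes activation from inhibition (A/I), by comparing the effects of $u$ and $v$ on the phenotype.
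\end{remark}

\section{Discussion and conclusions}
\label{disc}

The value conjectured in \cite{WW} is, for even $n$, the largest size of a triangle-free graph on $n+1$ vertices. A bound of this kind is valid for ancestor-descendant relations in a DAG, because identified edges there cannot form a triangle. Path blocking relations have no such restriction. A gene can have almost all other genes as identified children, provided that the few genes it does not regulate give those children a route to the phenotype. As a result, only a linear number of the possible edges is lost, with or without cycles.

These are worst-case results for error-free relations, and they depend on the path blocking assumption. The extremal networks are much denser than we would expect of a real GRN, and our adaptive procedure may intervene on nearly all genes at once. The optimal number of tests for sparse networks, or with a limit on simultaneous interventions, is not determined here.

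\begin{thebibliography}{9}

\bibitem{AW}
Avery L, Wasserman S. Ordering gene function: the interpretation of epistasis in regulatory hierarchies. Trends in Genetics. 1992;8:312--316.

\bibitem{WW}
Wang Y, Wang Z. Inference on the structure of gene regulatory networks. Journal of Theoretical Biology. 2022;539:111055. arXiv:2107.13099. The conjecture is in Subsection 7.2.

\bibitem{W}
Wang Y. Three facets of mathematical cancer biology research. 2023. arXiv:2301.11126.

\bibitem{BCR}
Baswana S, Choudhary K, Roditty L. Fault-tolerant subgraph for single-source reachability: general and optimal. SIAM Journal on Computing. 2018;47:80--95.

\bibitem{N}
Nakamura M. Characterisations of node-search antimatroids of directed and undirected graphs. RIMS K\^oky\^uroku. 1999;1114.

\end{thebibliography}

\end{document}
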